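\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\models}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Lt}{\mathit{Lt}}
\newcommand{\Prime}{\mathit{Prime}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\mk}[1]{\widehat{#1}}

\begin{document}

\title{Competent Impossible Worlds Are Nearly Possible:\\
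Probability and Logical Omniscience in Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability distribution on impossible worlds can describe an agent who is
not logically omniscient. We study agents who are also competent: each single
axiom, use of modus ponens, and instance of the rule for negation fails with
probability at most $\eps$. The axioms include those of Peano arithmetic, and
competence is required for sentences of all lengths. We prove that the random
world of such an agent can be coupled with a random model of arithmetic so that,
for every sentence $\sigma$ with at most $k$ variables, the two disagree on
$\sigma$ with probability at most $c_k|\sigma|\eps$. Thus her doubt about a
theorem is bounded by the length of its statement, whatever the length of its
proof. The bound is optimal up to the constant $c_k$, and it holds without
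function symbols or numerals. We also prove that, below a fixed positive $\eps$,
no such distribution is computable.
\end{abstract}

\section{Introduction}

An agent whose uncertainty is a distribution on possible worlds is certain of
every theorem, however hard it is to prove. One remedy for this form of
\emph{logical omniscience} is to give weight to \emph{impossible worlds}, where
the laws of logic may fail (Hacking 1967; Cozic 2006). Halpern and Pucella (2007)
compare this remedy with three others. They find that it extends to probability
more naturally than awareness does, and they suggest that it suits an agent's
own view of questions such as whether a large number is prime. They also propose
discarding the worlds that a simple test shows to be impossible. This raises a
basic question about the approach: how much ignorance survives a simple test?

If every world decides every sentence and no world violates an elementary rule,
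then none survives, since a chain of elementary steps reaches every theorem
(Bjerring 2013; see Elliott 2019 for related difficulties with partial belief).
Probability appears to offer a way out. Suppose that each elementary step fails
with probability at most $\eps$, and call such an agent \emph{$\eps$-competent}.
The usual estimate gives the conclusion of an $n$-step proof probability at
least $1-n\eps$ (cf.\ Adams and Levine 1975), which says nothing once
$n\ge1/\eps$. So one expects, as in the lottery paradox, that the agent can
trust each step and still doubt a theorem whose proofs are all long.

We show that this expectation is wrong when the agent's axioms include Peano
arithmetic ($\PA$) and her competence extends to sentences of all lengths.
\begin{itemize}
\item Her impossible worlds are noisy copies of possible ones. There is a single
coupling with models of $\PA$ under which each sentence $\sigma$ with at most
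$k$ variables changes its truth value with probability at most $c_k|\sigma|\eps$
(Theorem~\ref{thm:main}). The factor $|\sigma|$ is necessary.
\item In particular, she gives each such theorem $\sigma$ of $\PA$ probability at
least $1-c_k|\sigma|\eps$. Neither the length of its proof nor the complexity of
the induction axioms that it needs enters the bound.
\item There is a fixed $\eps_1>0$ for which no $\eps_1$-competent distribution
is computable (Theorem~\ref{thm:comp}).
\end{itemize}

These results do not come from finding short proofs. With suitable function
symbols, arithmetic has proofs with surprisingly few lines (Hrube\v{s} 2007).
Our language has no function symbols. In schematic calculi for such a language,
provability in a given number of lines is decidable (Parikh 1973; Farmer 1991),
so the number of lines needed has no computable bound in terms of $|\sigma|$.
The results also differ from the positive ones of Gaifman (2004), who requires
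coherence only on restricted sets of sentences, and of Garrabrant et al.\ (2016),
who obtain coherence in the limit. We consider one belief state, with a uniform
bound on the error of each step.

The proof borrows linearity testing, self-correction, and the long code from
work on probabilistically checkable proofs (Blum, Luby, and Rubinfeld 1993; Arora
et al.\ 1998; Bellare, Goldreich, and Sudan 1998), and majority voting from von
Neumann (1956). The obstacle to using them is that there is no reliable verifier.
A check means something only if the world interprets it correctly, and a world
may misread any long sentence, even a description of a large number.
Fault-tolerant circuits assume that only a small part of each stage is corrupted
(see Anshu et al.\ 2026), whereas here whole stages may fail. We therefore grow a
system of numerals, together with a partial truth definition, along one of
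Schnitger's (1983) depth-robust graphs. Each stage tests its predecessors, repairs
the longest one that passes, and extends it.

\section{Impossible Worlds and Competence}\label{sec:review}

\subsection{The Language}

Fix a first-order language $\cL$ with equality, built with $\neg$, $\rimp$, and
$\forall$. It has no function or constant symbols. It has finitely many relation
symbols, including symbols for zero, successor, sum, and product. Any others may
describe empirical matters. We write $|\phi|$ for the number of symbols in
$\phi$. The \emph{depth} of $\phi$ is the height of its parse tree, atomic
formulas having depth $0$. By $\PA$ we mean Peano arithmetic in relational form,
with induction for all formulas of $\cL$.

An \emph{axiom} is a sentence obtained by prefixing zero or more universal
quantifiers to one of the finitely many basic axioms of $\PA$, to an instance of
induction, or to an instance of one of the following:
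\begin{gather*}
\phi\rimp(\psi\rimp\phi),\qquad
(\neg\phi\rimp\neg\psi)\rimp(\psi\rimp\phi),\\
(\phi\rimp(\psi\rimp\chi))\rimp((\phi\rimp\psi)\rimp(\phi\rimp\chi)),\\
\forall x\phi\rimp\phi[y/x],\qquad
\forall x(\phi\rimp\psi)\rimp(\forall x\phi\rimp\forall x\psi),\\
\phi\rimp\forall x\phi\quad(\text{$x$ not free in $\phi$}),\\
x=x,\qquad x=y\rimp(\phi[x/z]\rimp\phi[y/z]).
\end{gather*}
Substitutions must not capture variables. Every sentence that is a theorem of
$\PA$ has a derivation from the axioms that uses only modus ponens and contains
only sentences. (Take a derivation in the calculus of Enderton 2001, put one
quantifier prefix on all its lines, and fill in the steps with the distribution
axiom.)

\subsection{Competent Structures}

Likelihoods in a probabilistic impossible-worlds structure depend only on the
worlds that the agent considers possible, so we omit the other components. A
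\emph{structure} is a triple $M=(W,\cC,\mu)$, where $(W,\mu)$ is a probability
space and $\cC(w)$ is an arbitrary set of sentences for each $w\in W$. We write
$w\sat\sigma$ for $\sigma\in\cC(w)$, require this event to be measurable, and
write $\ell(\sigma)$ for its probability. A world is \emph{possible} if $\cC(w)$
is the set of sentences true in some model of $\PA$. We call such a set a
\emph{completion} of $\PA$.

The structure is \emph{$\eps$-competent} if, for all axioms $\alpha$ and all
sentences $\phi$ and $\psi$,
\begin{gather}
\Pr(w\not\sat\alpha)\le\eps,\tag{\textit{Ax}}\\
\Pr(w\sat\phi,\ w\sat\phi\rimp\psi,\ w\not\sat\psi)\le\eps,\tag{\textit{MP}}\\
\Pr(\text{both or neither of $\phi,\neg\phi$ are in $\cC(w)$})\le\eps.
\tag{\textit{Neg}}
\end{gather}
The failures may be correlated in any way, and every world may be impossible.

A very simple test of the kind that Halpern and Pucella propose leads to such
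structures. Discard a world if it contains the negation of an axiom, a pair
$\phi,\neg\phi$, or a triple $\phi,\phi\rimp\psi,\neg\psi$. A distribution on the
remaining worlds is $\eps$-competent as soon as
$\ell(\phi)+\ell(\neg\phi)\ge1-\eps$ for all $\phi$, since each of the three
failures then requires one particular sentence to be undecided.

\section{Expressive Power}\label{sec:power}

Our main result says that competent structures can express little that
distributions on possible worlds cannot.

\begin{theorem}\label{thm:main}
There are constants $c_1,c_2,\ldots$, depending only on $\cL$, with the following
property. For every $\eps$-competent structure there is a random completion $T$
of $\PA$, jointly distributed with $w$, such that for every $k$ and every sentence
$\sigma$ with at most $k$ distinct variables,
\[
\Pr\bigl(\text{$\sigma$ is in exactly one of $\cC(w)$ and $T$}\bigr)
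\le c_k|\sigma|\eps .
\]
\end{theorem}

The proof occupies the rest of this section and the next two. The following
corollary is immediate.

\begin{corollary}
In an $\eps$-competent structure, let $\phi$ and $\psi$ be sentences with at most
$k$ variables. If $\PA\vdash\psi$, then $\ell(\psi)\ge1-c_k|\psi|\eps$. If
$\PA\vdash\phi\rimp\psi$, then
$\ell(\psi)\ge\ell(\phi)-c_k(|\phi|+|\psi|)\eps$.
\end{corollary}

The dependence on $|\sigma|$ and $\eps$ cannot be improved.

\begin{proposition}
There is $c>0$ such that, for all $n\ge1$ and $\eps>0$, some $\eps$-competent
structure gives a valid one-variable sentence of length $O(n)$ likelihood
$1-\min(1,cn\eps)$.
\end{proposition}

\begin{proof}
Fix a model of $\PA$. For $2\le h\le n+1$, let $w_h$ evaluate sentences in this
model, except that every subformula of depth $h$ counts as true. Modus ponens
fails at $w_h$ only if $\phi\rimp\psi$ has depth $h$, and the rule for negation
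fails only if $\neg\phi$ has depth $h$. An axiom fails only if one of the
boundedly many connectives and quantifiers displayed in its schema heads a
formula of depth $h$. This is because substitution preserves depth, and prefixed
quantifiers cannot falsify a formula that is true under all assignments. Give
each $w_h$ probability $\min(1/n,c\eps)$, and give the rest to the unaltered
model. For small $c$ the structure is $\eps$-competent. The sentence
$\neg\forall x\cdots\forall x\,\neg(x=x)$, with $n$ quantifiers, is false at
every $w_h$.
\end{proof}

We now collect three tools. From here on the structure is $\eps$-competent.

\subsection{Bounded Reasoning}

A \emph{schema} is a sentence that may contain extra predicate letters
$P_1,\ldots,P_r$, where $P_i$ always has the same list $\vec x_i$ of distinct
variables as arguments. (Other arguments can be supplied using equality.) An
\emph{instance} replaces each $P_i(\vec x_i)$ by a formula of $\cL$, of any length,
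whose free variables are among $\vec x_i$. Let $\PA(\vec P)$ be $\PA$ with
induction extended to the new letters.

\begin{lemma}\label{lem:local}
For every finite list of schemata $\Theta_1,\ldots,\Theta_m$ there is a constant
$c$ such that the following holds for every simultaneous instance
$\theta_1,\ldots,\theta_m$. With probability at least $1-c\eps$, the truth values
of the $\theta_i$ at $w$ are those of the $\Theta_i$ in some model of
$\PA(\vec P)$.
\end{lemma}

\begin{proof}
We first check that the instances of a provable schema $\Theta$ have derivations
with a bounded number of lines. Let $\Theta'$ be $\Theta$ with each variable $x$
renamed to a new variable $x'$. Derive $\Theta'$ without using the variables of
$\Theta$, and append the usual derivation of $\Theta$ from this alphabetic
variant. Each argument place of a letter then holds either its original variable
or a variable that does not occur in $\Theta$. Given formulas to substitute,
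rename the variables of the second kind so that they do not occur in those
formulas. Substitution now captures no variable, and it takes the derivation to a
derivation of the instance.

Fix an axiom $\alpha$. If a pattern of truth values is realized in no model, then
the corresponding schema
$\pm\Theta_1\rimp(\cdots\rimp(\pm\Theta_m\rimp\neg\alpha))$ is provable. A world
with that pattern must violate a step in the derivation of its instance, or omit
$\alpha$, or violate the rule for negation at $\alpha$ or at some $\theta_i$. Now
take a union bound over the steps and the patterns.
\end{proof}

We call the exceptional event a \emph{slip}. We will also substitute formulas
chosen at random, in a way that may depend on $w$. The choice has \emph{density at
most $b$} if its conditional distribution given $w$ is always at most $b$ times
one fixed distribution. A slip then has probability at most $bc\eps$.

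Throughout, $O(\eps)$ hides a constant that is independent of the structure, of
the formulas substituted, and of the sizes of the finite sets that index them. An
assertion \emph{usually holds on} an event $F$ if the probability that $F$ occurs
and the assertion fails is $O(\eps)$. We omit $F$ when it is the whole space.
Lemma~\ref{lem:local} lets us reason about boundedly many sentences, of boundedly
many schematic forms, as if $w$ were a model of $\PA$.

A \emph{name} is a formula with at most one fixed variable free. In a model it
denotes the unique element that satisfies it, or $0$ if there is no unique such
element. For a fixed formula $\theta$, a fixed definable function $F$, and names
$\vec t$, we form the sentence $\theta(\vec t\,)$ and the name $F(\vec t\,)$ by
substituting $\vec t$ in fixed templates. Integers, tuples, and finite sets are
coded by numbers as usual.

\subsection{Decoding}

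Write $\oplus$ for symmetric difference and for addition modulo $2$, and
$[\,\cdot\,]$ for the truth value of an assertion. Let $X$ be a finite nonempty
ordered set. For $g\colon2^X\to\{0,1\}$, let $\dec(g)$ be the first $a\in X$ that
minimizes the number of sets $A$ with $g(A)\ne[a\in A]$. The next lemma is a form
of the long-code test (Bellare, Goldreich, and Sudan 1998; see also Farah 1998).

\begin{lemma}\label{lem:dec}
Let $g$ be random. Suppose that, for all $A,B\subseteq X$, each of
\[
g(A\oplus B)=g(A)\oplus g(B),\qquad g(A\cap B)=g(A)g(B),\qquad g(X)=1
\]
usually holds on $F$. Then, for each $A$, usually $g(A)=[\dec(g)\in A]$ on $F$.
\end{lemma}

\begin{proof}
By Markov's inequality, usually on $F$ we have $g(X)=1$, and each of the following
fails for at most $1\%$ of the triples $(A,B,D)$: additivity at $(A,B)$, at
$(A\cap B,D)$, and at $(X,D)$, and multiplicativity at $(A,B)$. A Boolean function
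that is additive on all but a fraction $\beta$ of pairs differs from some linear
function on at most a fraction $\beta$ of arguments (Bellare et al.\ 1996). Let $L$
be this linear function. Then $L(X)=1$. For all but $6\%$ of the triples,
\[
L(A\cap B)=g((A\cap B)\oplus D)\oplus g(D)=g(A)g(B)=L(A)L(B).
\]
A nonzero bilinear form over $\Z_2$ is nonzero on at least a quarter of all pairs,
so $L$ is multiplicative. Hence $L(A)=[a\in A]$ for some $a$. Distinct points are
separated by half of all sets, so $a=\dec(g)$. Finally, fix $A$. Usually on $F$,
additivity holds at $(A,D)$ for at least half of all $D$. For one of these, $g$
agrees with $L$ at $D$ and at $A\oplus D$, so $g(A)=L(A)$.
\end{proof}

To identify decoded points, note that if $U$ is a uniform subset of $X$,
independent of $F$ and of the random points $a$ and $b$, then
\begin{equation}\label{eq:sep}
\Pr(F,\ a\ne b)=2\Pr(F,\ [a\in U]\ne[b\in U]).
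\end{equation}

\subsection{Depth-Robust Graphs}

\begin{theorem}[Schnitger 1983]\label{thm:graph}
There are constants $\Delta$ and $\gamma>0$ such that, for every $N$, some finite
acyclic directed graph $(V,E)$ of degree at most $\Delta$ retains a path with $N$
edges whenever fewer than $\gamma|V|$ edges are removed.
\end{theorem}

In this graph, every labeling $\lambda\colon V\to\{0,\ldots,N-1\}$ has
$\lambda(v)\le\lambda(u)$ for at least $\gamma|V|$ edges $(u,v)$.

\section{Adding Numerals}\label{sec:numerals}

The obvious name for a large number is built in many steps, and the agent need
not interpret it correctly. The same is true of the obvious truth definition for
formulas of large depth. In this section we construct both, with error $O(\eps)$.

Let $S$ be a formula with two free variables, read as the code of a formula and
the code of an assignment. Assignments give $0$ to all but finitely many
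variables, and they have unique codes. Let $\Tr(S,n)$ say that $S$ obeys Tarski's
clauses for all $\cL$-formulas of depth less than $n$. Let $S^+$ evaluate an atomic
formula directly, and any other formula by applying the relevant clause to the
values that $S$ gives its immediate subformulas. Then $\PA(S)$ proves $\Tr(S,0)$
and $\forall n\,(\Tr(S,n)\rimp\Tr(S^+,n+1))$.

\begin{theorem}\label{thm:num}
There is a constant $c$ such that, for every $N\ge2$, we can choose at random,
given $w$, a formula $S$ and names $\num0,\ldots,\num{N-1}$ with these properties:
\begin{itemize}
\item[(a)] $S$ and any $r$ of the names together have density at most $c2^r$;
\item[(b)] each of the sentences $\num0=0$, $\num1=1$,
$\num m+\num n=\num{m+n}$ (for $m+n<N$), and $\Tr(S,\num n)$ (for $n<N$) is true
at $w$ with probability at least $1-c\eps$.
\end{itemize}
\end{theorem}

The essential point is that $c$ does not depend on $N$.

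\subsection{Rulers}

Identify $\Z_N$ with $\{0,\ldots,N-1\}$. Let $X=\Z_N^2$, let $e_1,e_2$ be the unit
vectors, and let $Z_i=\{p\in X:p_i=0\}$. We write $A-e$ for a translate of $A$.
These are actual finite sets, and they index formulas. Inside arithmetic, let
$Q_j=\{0,\ldots,j\}^2$.

A \emph{ruler} $R=(S,j,f)$ consists of a formula $S$, a name $j$, and a name $f(A)$
for each $A\subseteq X$. We read $f(A)$ as a subset of $Q_j$, discarding any other
points. Intuitively, it is the part of $A$ visible in the window $Q_j$. The
\emph{laws} for a ruler are the following sentences, where $i=1,2$:
\begin{itemize}
\item[L1.] $f(A\oplus B)=f(A)\oplus f(B)$;
\item[L2.] $f(A\cap B)=f(A)\cap f(B)$;
\item[L3.] if $p,p+e_i\in Q_j$, then $p\in f(A-e_i)$ iff $p+e_i\in f(A)$;
\item[L4.] $f(Z_i)=\{p\in Q_j:p_i=0\}$;
\item[L5.] $\Tr(S,j)$.
\end{itemize}
The \emph{test} of $R$ at $(A,B,D)$ is the conjunction, over $i=1,2$, of L1, L3,
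L5, and
\begin{align*}
f((A\cap B)\oplus D)&=(f(A)\cap f(B))\oplus f(D),\\
f(A\oplus Z_i)&=f(A)\oplus\{p\in Q_j:p_i=0\}.
\end{align*}
It mentions $f$ at no more than nine sets. Let $\err(R)$ be the fraction of
triples whose test is not true at $w$. Call $R$ \emph{fair} if $\err(R)\le1/100$.
This is an event, since it depends on $w$.

A fair ruler can be corrected. Put $h(A,D)=f(A\oplus D)\oplus f(D)$. Call $D$
\emph{central} for $A$ if $w\sat h(A,D)=h(A,D')$ for at least $90\%$ of all $D'$.
Given $w$ and $R$, choose sets $D_A$ independently, as follows. If at least half of
all sets are central for $A$, then $D_A$ is uniform among them. Otherwise it is
uniform among all sets. Put $f^*(A)=h(A,D_A)$. Each choice has density at most $2$.
When several rulers are present, their choices are independent given $w$ and the
rulers.

\begin{lemma}\label{lem:correct}
Fix $R$, $A$, and $B$. On the event that $R$ is fair, usually $D_A$ is central and
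the laws for $(S,j,f^*)$ at $A,B$ are true at $w$.
\end{lemma}

\begin{proof}
Let $D,D',D''$ be independent and uniform. Each statement below follows from at
most four tests. Each of these tests is at a uniformly distributed triple, once
its unused arguments are filled in at random.
\begin{itemize}
\item $h(A,D)=h(A,D')$. Expand $f(A\oplus D\oplus D')$ in two ways.
\item $h(A\oplus B,D'')=h(A,D)\oplus h(B,D')$. Add the four terms on the right to
$f(D'')$, one at a time.
\item $h(A\cap B,D'')=h(A,D)\cap h(B,D')$. Expand the right side into four terms
$f(U)\cap f(V)$, and add them to $f(D'')$, one at a time.
\item L3, with $h(A,D)$ for $f(A)$ and $h(A-e_i,D')$ for $f(A-e_i)$. Two tests give
it with $D-e_i$ in place of $D'$. Then use the first item.
\item L4, with $h(Z_i,D)$ for $f(Z_i)$, and L5. One test suffices for each.
\end{itemize}
If $R$ is fair, the two tests in the first item are true for at least $98\%$ of
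the choices. By Markov's inequality, usually at most $1\%$ of the choices give a
slip. Then at least $70\%$ of all sets are central for $A$, so $D_A$ is central.

Now fix a law. Condition on a world where $R$ is fair, and on central choices for
the at most three sets that the law mentions. With probability at least
$1-3/10-4/100>1/2$, the world satisfies the required tests and also equates each
value of $f^*$ in the law with the corresponding value of $h$ above. In that case
either the law is true at $w$ or there is a slip. So the law fails in these
circumstances with at most twice the probability of a slip.
\end{proof}

For $U\subseteq\Z_N$, define the name
$\mk U=\{b\le j:(0,b)\in f^*(\Z_N\times U)\}$. Let $\num n$ name the least element
of $\mk{\{n\}}$. Call $R$ \emph{full} if $w\sat\mk{\{N-1\}}\ne\emptyset$. Let
$\Le=\{(a,b)\in X:a\le b\}$.

\begin{lemma}\label{lem:geometry}
Each instance of the following statements follows in $\PA$ from boundedly many
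laws for $(S,j,f^*)$, by one of finitely many schematic inferences. Hence it
usually holds on the event that $R$ is fair.
\begin{itemize}
\item[(a)] $f^*(X)=Q_j$, $f^*(\Z_N\times U)=[0,j]\times\mk U$, and
$f^*(U\times\Z_N)=\mk U\times[0,j]$.
\item[(b)] The map $U\mapsto\mk U$ preserves Boolean operations,
$\mk{\{0\}}=\{0\}$, and $\mk{\{N-1\}}\subseteq\{j\}$. For all $b<j$, we have
$b\in\mk{U-1}$ iff $b+1\in\mk U$.
\item[(c)] For all $a\le b\le j$, we have $(a,b)\in f^*(\Le)$.
\item[(d)] If $\mk{\{N-1\}}\ne\emptyset$, then each sentence in
Theorem~\ref{thm:num}(b) holds.
\end{itemize}
\end{lemma}

\begin{proof}
By L1 and L2, $f^*$ preserves unions, intersections, differences, and inclusions.
By L3, if $A$ is invariant under $e_1$, $e_2$, or $e_1+e_2$, then so is $f^*(A)$
within $Q_j$. With L4, this gives the first two equations of (a). Part (b) then
follows from L3, L4, and the identity $\{N-1\}=\{0\}-1$.

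The line $\Lambda_n=\{(a,a+n):a\in\Z_N\}$ is invariant under $e_1+e_2$, and it
agrees with $\Z_N\times\{n\}$ on $Z_1$. Hence, for $a\le b\le j$,
\begin{equation}\label{eq:line}
(a,b)\in f^*(\Lambda_n)\quad\text{iff}\quad b-a\in\mk{\{n\}}.
\end{equation}
In particular, $f^*(\Lambda_0)$ contains the diagonal. The set $U\times\Z_N$ is
invariant under $e_2$ and agrees with $\Z_N\times U$ on $\Lambda_0$, which gives the
last equation of (a).

For (c), use induction on $a$, with (a), (b), and the inclusions
$Z_1\subseteq\Le$ and $\Le\setminus(\Z_N\times\{N-1\})\subseteq\Le-e_1-e_2$.

For (d), we have $\mk{\{N-1\}}=\{j\}$. Let $I=\{0,\ldots,n\}$. We claim that
$\mk I=[0,\num n]$ and $\mk{\{n\}}=\{\num n\}$. This is clear if $n=N-1$. Otherwise
$I-1\subseteq I\cup\{N-1\}$, so by (b) $\mk I$ is an initial segment. It contains
$0$ and omits $j$. Since $\{n\}=I\setminus(I-1)$, the only element of $\mk{\{n\}}$
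is the last element of $\mk I$. This proves the claim.

It follows that $\num m\le\num{m+n}$. By (a), the point $(\num m,\num{m+n})$ lies
in $f^*(\{(m,m+n)\})\subseteq f^*(\Lambda_n)$. So (\ref{eq:line}) gives
$\num m+\num n=\num{m+n}$. Part (b) gives $\num0=0$ and $\num1=1$. Finally,
$\Tr(S,\num n)$ follows from L5, since $\num n\le j$.
\end{proof}

It remains to produce a ruler that is fair and full.

\subsection{Comparing Rulers}

The length $j$ of a ruler is only a name, and an impossible world need not give it
any value. We attach an actual number to the ruler, its \emph{level}:
\[
\lambda(R)=\dec\bigl(U\mapsto[w\sat j\in\mk U]\bigr)\in\{0,\ldots,N-1\}.
\]
By Lemmas~\ref{lem:dec} and~\ref{lem:geometry}(b), for each $U$ it usually holds,
on the event that $R$ is fair, that
\begin{equation}\label{eq:level}
\lambda(R)\in U\quad\text{iff}\quad w\sat j\in\mk U.
\end{equation}
The next lemma prevents a world from passing off a fair ruler of low level as a
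long one.

\begin{lemma}\label{lem:compare}
Let $R$ and $R'$ be rulers, and let $F$ be the event that both are fair and
$w\sat j\le j'$. Then usually $\lambda(R)\le\lambda(R')$ on $F$.
\end{lemma}

\begin{proof}
Primes mark the objects belonging to $R'$. Let $d(U)$ name the least $b\le j$ at
which $\mk U$ and $\mk U'$ differ, or $\infty$ if there is none.
Lemma~\ref{lem:geometry}(b) has two consequences:
\begin{itemize}
\item[(i)] the minimum of $d(U)$, $d(V)$, $d(U\oplus V)$ is attained at least twice;
\item[(ii)] if $d(U)<\infty$, then $d(U)>0$ and $d(U-1)=d(U)-1$.
\end{itemize}
For independent uniform $U,V\subseteq\Z_N$, put
\[
p=\Pr(F,\ w\sat d(V)<\infty),\qquad q=\Pr(F,\ w\sat d(U)=d(V)<\infty).
\]
Any two of $U,V,U\oplus V$ form a uniform pair, so (i) gives $p\le3q+O(\eps)$. By
(ii), the four statements $d(U-l)=d(V)<\infty$, for $l=0,1,2,3$, exclude one
another. Each pair $(U-l,V)$ is uniform, so $4q\le p+O(\eps)$. Hence $p=O(\eps)$.

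Now let $(a,b)=\dec(A\mapsto[w\sat(j,j')\in f'^*(A)])\in X$.
Lemma~\ref{lem:dec} applies on $F$. For uniform $U$, the following are usually
equivalent on $F$:
\[
a\in U,\qquad w\sat j\in\mk U',\qquad w\sat j\in\mk U,\qquad\lambda(R)\in U.
\]
The three steps use Lemma~\ref{lem:geometry}(a), the bound on $p$, and
(\ref{eq:level}). By (\ref{eq:sep}), usually $a=\lambda(R)$ on $F$. Similarly,
$b=\lambda(R')$. By Lemma~\ref{lem:geometry}(c), usually $(a,b)\in\Le$ on $F$.
\end{proof}

\subsection{Extending Rulers}

Let $R_0$ be the \emph{trivial} ruler: $S_0$ is any fixed formula, $j_0$ names $0$,
and $f_0(A)$ names $A\cap\{(0,0)\}$. Given rulers $R_1,\ldots,R_r$ with
$0\le r\le\Delta$, and two constants $s$ and $t$, we define their \emph{random
extension} $R=(S,j,f)$.

Draw $s$ triples of subsets of $X$, and $t$ further subsets $D_1,\ldots,D_t$,
uniformly and independently of one another and of $w$. Let $\iota$ name the least
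index that maximizes $j_i$, where $i$ ranges over $0$ and the indices of the rulers
whose $s$ sampled tests all hold. Let $m_i(A)$ name the value taken by more than
half of $h_i(A,D_1),\ldots,h_i(A,D_t)$, or $\emptyset$ if there is none. Put
\[
S=(S_\iota)^+,\qquad j=j_\iota+1,\qquad
f(A)=\bigcup_{e\in\{0,1\}^2}\bigl(m_\iota(A-e)+e\bigr).
\]
The subscript $\iota$ abbreviates a definition by cases inside the formula. Thus the
formulas of $R$ do not depend on $w$. Each is built by a fixed template from
boundedly many formulas of the $R_i$.

Call $R_i$ \emph{accepted} if $i=0$ or its sampled tests are all true at $w$. Let
$G$ be the event that every accepted ruler is fair and not full.

\begin{lemma}\label{lem:extend}
For every $\delta\in(0,1/100]$ there are $s$ and $t$ such that the following hold,
with hidden constants that depend on $\delta$:
\begin{itemize}
\item[(a)] $\Pr(\text{not }G)\le\Delta\delta+O(\eps)
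+\sum_{i\ge1}\Pr(R_i\text{ is fair and full})$;
\item[(b)] $\Pr(G,\ \err(R)>\delta/s)\le\delta+O(\eps)$;
\item[(c)] for each $i$, the probability that $G$ occurs, $R$ is fair, $R_i$ is
accepted, and $\lambda(R)\le\lambda(R_i)$ is at most $\delta+O(\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $s$ with $(99/100)^s\le\delta$. Each $R_i$ with $i\ge1$ is then accepted
without being fair with probability at most $\delta$. The tests of $R_0$ are
provable and have finitely many forms, so by Markov's inequality $R_0$ is usually
fair. It is usually not full, because $N\ge2$. This proves (a).

Let $\beta=\delta^2/(36(\Delta+1)s)$. Choose $t$ so that $t$ independent trials,
each with success probability at least $9/10$, have a majority of successes except
with probability $\beta$. By Lemma~\ref{lem:correct} and the definition of
centrality, the probability that $R_i$ is fair and $w\not\sat m_i(A)=f_i^*(A)$ is at
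most $\beta+O(\eps)$. Define
\[
H(A)=\bigcup_{e\in\{0,1\}^2}\bigl(f_\iota^*(A-e)+e\bigr).
\]
Barring a slip, $\iota$ is the index of an accepted ruler. So, for every $A$,
\begin{equation}\label{eq:ideal}
\Pr(G,\ w\not\sat f(A)=H(A))\le4(\Delta+1)\beta+O(\eps).
\end{equation}

We claim that each law for $(S,j,H)$ usually holds on $G$. For $q\in Q_j$, call
$e\in\{0,1\}^2$ \emph{admissible} if $q-e\in Q_{j_\iota}$. The admissible vectors
form a nonempty product set. By L3 for $f_\iota^*$, the condition
$q-e\in f_\iota^*(A-e)$ is the same for all of them, so any one of them determines
whether $q\in H(A)$. This gives L1 and L2. For L3, take an admissible $e$ for $q$
whose $i$th coordinate is $0$, and use $e+e_i$ for $q+e_i$. The same $e$ gives L4 at
points with $q_i\le j_\iota$. If $q_i=j_\iota+1$, then $Z_i-e=\{p:p_i=N-1\}$ for
admissible $e$. The image of this set is empty by Lemma~\ref{lem:geometry}(a), since
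no accepted ruler is full. This completes L4. Law L5 follows from the definition of
$S^+$.

A test mentions at most nine sets. By the claim and (\ref{eq:ideal}), each test of
$R$ fails on $G$ with probability at most $\delta^2/s+O(\eps)$. Markov's inequality
gives (b).

For (c), work on the event that $G$ occurs, $R$ is fair, and $R_i$ is accepted.
Usually there is a unique $l$ with $w\sat\iota=l$, the ruler $R_l$ is accepted, and
$w\sat j_i\le j_l$. Fix $U$, and let $A=\Z_N\times U$. The choice $D_A$ made for $R$
has density at most $2$ given $w$, the rulers, and the choices made for the $R_i$.
Apply (\ref{eq:ideal}) at $D_A$ and at $A\oplus D_A$, and use L1 for $H$. We get
$w\sat f^*(A)=H(A)$, except with probability $16(\Delta+1)\beta+O(\eps)$. This
equation implies that $j\in\mk U$ iff $j_l$ belongs to the set $\mk{U-1}$ of $R_l$.
By (\ref{eq:level}) and (\ref{eq:sep}),
\[
\lambda(R)\equiv\lambda(R_l)+1\pmod N,
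\]
except with probability $32(\Delta+1)\beta+O(\eps)\le\delta+O(\eps)$. As $R_l$ is
not full, (\ref{eq:level}) shows that usually $\lambda(R_l)\ne N-1$. By
Lemma~\ref{lem:compare}, usually $\lambda(R_i)\le\lambda(R_l)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:num}]
Take the graph of Theorem~\ref{thm:graph}. In topological order, let $R_v$ be a
random extension of the rulers at the parents of $v$, with fresh randomness at each
vertex. Let $\pi_v$ be the probability that $R_v$ is fair and full, and let $\pi$ be
the average of the $\pi_v$.

Consider an edge $(u,v)$, and apply Lemma~\ref{lem:extend} at both ends,
conditioning on the parent rulers. If $\err(R_u)\le\delta/s$, then $R_u$ is accepted
at $v$ except with probability $\delta$. If $\err(R_v)\le\delta/s$, then $R_v$ is
fair. Hence
\[
\Pr(\lambda(R_v)\le\lambda(R_u))\le(2\Delta+4)\delta+O(\eps)
+\sum_{(x,u)\in E}\pi_x+\sum_{(x,v)\in E}\pi_x .
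\]
Sum over the edges. The left side totals at least $\gamma|V|$, and each $\pi_x$
occurs at most $\Delta^2$ times. Thus
\[
\gamma\le\Delta(2\Delta+4)\delta+O(\eps)+\Delta^2\pi .
\]
Fix $\delta$ so that the first term is at most $\gamma/4$. It follows that there are
rational constants $\eps_0,\kappa>0$, independent of $N$, such that $\pi\ge\kappa$ in
every $\eps_0$-competent structure.

Now let $\eps$ be arbitrary. Choose $v$ uniformly, and let $\rho(w)$ be the
probability, given $w$, that $R_v$ is fair and full. This number depends only on
$\cC(w)$, and not on $\mu$. Let $p=\Pr(\rho<\kappa)$. If $p>\eps/\eps_0$, then
conditioning $\mu$ on $\rho<\kappa$ gives an $\eps_0$-competent structure with
$\pi<\kappa$, which is impossible. So $p\le\eps/\eps_0$.

At a world with $\rho(w)\ge\kappa$, make all the random choices conditionally on
$R_v$ being fair and full. At other worlds, make them unconditionally. This
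multiplies the probability of any event by at most $1/\kappa$, and the chosen ruler
is usually fair and full. Take its formula $S$ and its names $\num n$. Each name
uses one set $D_A$, which gives (a). Lemma~\ref{lem:geometry}(d) gives (b).
\end{proof}

\section{Recovering Possible Worlds}\label{sec:recover}

We first show that confidence in sums forces confidence in products. A
homomorphism from a finite group to the integers is zero, and the next lemma is a
version of this fact whose error does not grow with the group. It uses the two
shears of the plane that underlie Margulis's (1973) expanders.

\begin{lemma}\label{lem:shear}
Let $q\ge2$. For $x\in\Z_q$, let $E(x)$ be random names for integers, any boundedly
many of which have bounded density. Suppose that, for all $x$ and $y$, usually
$w\sat E(x+y)=E(x)+E(y)$. Then usually $w\sat E(1)=0$.
\end{lemma}

\begin{proof}
Let $\Pos(x,y)$ say that $E(x)>0$ and $E(y)>0$, and let $\Lt(x,y)$ say that
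$0<E(x)<E(y)$. We use $\ell$ also for the probability that a random sentence is true
at $w$. Up to errors of $O(\eps)$,
\begin{gather}
\ell(\Lt(x,y))+\ell(\Lt(y,x))\le\ell(\Pos(x,y)),\label{eq:s1}\\
\ell(\Pos(x,y))\le\ell(\Lt(x,x+y)),\label{eq:s2}\\
\ell(E(1)\ne0)\le\sum_{u,v}\ell(\Pos(u,v)).\label{eq:s3}
\end{gather}
The last sum has sixteen terms, with $u$ among $\pm x,\pm(x+1)$ and $v$ among
$\pm y,\pm(y+1)$. It is justified because, if $E(1)\ne0$, then one of $E(x)$ and
$E(x+1)$ is nonzero, and $E(-u)=-E(u)$.

Let $P$ and $L$ be the averages of $\ell(\Pos(x,y))$ and $\ell(\Lt(x,y))$ over
$\Z_q^2$. Every pair of arguments above is uniform when $(x,y)$ is. So
$2L\le P+O(\eps)$ and $P\le L+O(\eps)$. Hence $P=O(\eps)$, and averaging
(\ref{eq:s3}) finishes the proof.
\end{proof}

\begin{proposition}\label{prop:sigma}
For each arithmetical $\Sigma_1$ formula $\theta$ there is a constant $c$ with the
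following property. If $\theta(n_1,\ldots,n_r)$ is true, then for all sufficiently
large $N$ the names of Theorem~\ref{thm:num} satisfy
$\Pr(w\sat\theta(\num{n_1},\ldots,\num{n_r}))\ge1-c\eps$.
\end{proposition}

\begin{proof}
Let $a\ge1$, $q\ge2$, and $N>2aq$. For $0\le x<2q$, put
\[
E(x)=\num{ax}\cdot\num q-\num{aq}\cdot\num x .
\]
For $x+y<2q$, two sums from Theorem~\ref{thm:num}(b) imply $E(x+y)=E(x)+E(y)$.
Moreover $E(q)=0$. So Lemma~\ref{lem:shear} applies to $E(0),\ldots,E(q-1)$, and
usually $w\sat\num a\cdot\num q=\num{aq}$. Products with a factor $0$ or $1$ follow
directly from Theorem~\ref{thm:num}(b).

Every $\Sigma_1$ formula is equivalent in $\PA$ to the solvability of a fixed
polynomial equation (Gaifman and Dimitracopoulos 1982). Take a solution. Checking it
requires a number of sums and products that depends only on $\theta$, and for large
$N$ each of them usually holds. Now apply Lemma~\ref{lem:local}.
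\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat a finite list $\sigma_1,\ldots,\sigma_m$ of sentences, with constants
that do not depend on the list. Let $Y\subseteq\{0,1\}^m$ be the set of patterns of
truth values that are consistent with $\PA$. Each other pattern has a
\emph{refutation}: a derivation of a sentence and its negation from the axioms and
the correspondingly signed $\sigma_i$. Choose $d$ larger than the code of one
refutation of each such pattern, and larger than the depth of each $\sigma_i$.

For a finite object $o$, write $\num o$ for the numeral of its code. We express
primitive recursive relations by their usual $\Sigma_1$ formulas. Take $N>d$ large
enough for Proposition~\ref{prop:sigma} to apply to the finitely many true facts
about codes that are used below.

\emph{Choosing a consistent pattern.} Let $l$ be the list. Using $S$ and $\num l$,
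form a name $z$ for the vector of values that $S$ gives to the sentences in the
list. Let $\mathit{Ref}(l,y,d)$ say that every pattern for $l$ outside the set $y$
has a refutation with code less than $d$. This is one fixed primitive recursive
relation. With $l,y,d$ as variables, $\PA(S)$ proves
\[
\Tr(S,d)\land\mathit{Ref}(l,y,d)\rimp z\in y .
\]
This is the standard soundness argument for a partial truth definition (see
H\'ajek and Pudl\'ak 1993). All formulas in a refutation of $z$ with code less than
$d$ have depth less than $d$. Its signed premises are true according to $S$ by the
definition of $z$, and its axioms are true by Tarski's clauses and induction for $S$.
By induction on its lines, $S$ makes a sentence and its negation true, contradicting
the clause for negation. Since $\mathit{Ref}(l,Y,d)$ is true, it follows that usually
$w\sat z\in\num Y$.

For $A\subseteq\{0,1\}^m$, let $g(A)=[w\sat z\in\num A]$. The relations ``is the
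symmetric difference of'', ``is the intersection of'', and ``is the set of all
patterns for'' are primitive recursive. By Proposition~\ref{prop:sigma}, $g$
therefore satisfies the hypotheses of Lemma~\ref{lem:dec}. Let $b=\dec(g)$. Taking
$A=Y$ shows that usually $b\in Y$. Next take for $A$ the set of patterns for $l$ that
give $\sigma_i$ the value $1$. This is again a fixed primitive recursive relation
among $A$, $l$, and $\sigma_i$. So, for each $i$, usually
\begin{equation}\label{eq:bit}
b_i=[w\sat S(\num{\sigma_i},\mathbf 0)],
\end{equation}
where $\mathbf 0$ is the zero assignment.

\emph{Comparing $S$ with the world.} Let the variables of $\sigma_i$ be among
$x_1,\ldots,x_k$. Using the numerals of their indices, define the assignment
$\langle\vec x\rangle$ that gives these variables the values $\vec x$ and all others
the value $0$. For a subformula $\psi$ of $\sigma_i$, let $B_\psi$ be the sentence
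\[
\forall x_1\cdots\forall x_k\,
\bigl(S(\num\psi,\langle\vec x\rangle)\Leftrightarrow\psi\bigr).
\]
It follows from $\Tr(S,\num d)$, the sentences $B_\chi$ for the immediate
subformulas $\chi$ of $\psi$, and a true $\Sigma_1$ fact. This fact says that the $k$
indices are distinct, that $\psi$ has depth less than $d$, and how $\psi$ is formed
from its immediate constituents. Treat each $\chi$ as a letter $P(\vec x)$. Up to
renaming variables, the number of forms of this inference depends only on $k$ and
$\cL$, and each form involves $k+O(1)$ numerals. So the probability that the
$B_\chi$ are true at $w$ while $B_\psi$ is not is $O_k(\eps)$. A union bound over
subformulas shows that $B_{\sigma_i}$ fails with probability
$O_k(|\sigma_i|\eps)$. By (\ref{eq:bit}), the same bound holds for the event
$b_i\ne[w\sat\sigma_i]$.

Fix one completion of $\PA$ for each pattern in $Y$. Let $T$ be the one for $b$ if
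$b\in Y$, and a fixed completion otherwise. This gives the required bound for
$\sigma_1,\ldots,\sigma_m$.

\emph{Passing to all sentences.} Enumerate the sentences, and apply the above to the
first $m$ of them. We obtain a distribution of pairs $(\cC(w),T)$ on the compact
metrizable space of pairs of sets of sentences. As $m\to\infty$, a subsequence
converges weakly. The limit has the same first marginal, and its second marginal is
supported on the closed set of completions. Disagreement on a given sentence is a
clopen event, so its bound passes to the limit. Finally, draw $T$ from its
conditional distribution given $\cC(w)$.
\end{proof}

\section{Pragmatic Issues}\label{sec:pragmatics}

A modeler who chooses impossible worlds has to say where the worlds come from. We
consider what our results imply for that task.

\subsection{Generating the Worlds}

Call a structure \emph{computable} if an algorithm can approximate, to any requested
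precision, the probability of any given pattern of truth values on finitely many
sentences. For example, a randomized algorithm that halts with probability one on
each sentence defines a computable structure, whose worlds are its random tapes. It
is a classical consequence of incompleteness that no $0$-competent structure is
computable. One might hope that every positive $\eps$ can be reached by giving the
algorithm more time. It cannot.

\begin{theorem}\label{thm:comp}
There is $\eps_1>0$ such that no $\eps_1$-competent structure is computable.
\end{theorem}

\begin{proof}
Let $\theta_0$ and $\theta_1$ be $\Sigma_1$ formulas that define recursively
inseparable sets and are provably disjoint in $\PA$. Suppose that the structure is
computable and $\eps$-competent. Given $n\ge2$, take the numerals $\num x$ of
Theorem~\ref{thm:num} for $N=2n$. Their construction is effective and consults only
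finitely many sentences at $w$. So we can approximate
$p_n=\Pr(w\sat\theta_0(\num n))$, uniformly in $n$.

Let $\tilde x$ be a second system of numerals, for any larger $N$, chosen
independently given $w$. For $x<2n$, put
$E(x)=\num x\cdot\tilde n-\tilde x\cdot\num n$. Since $E(n)=0$,
Lemma~\ref{lem:shear} applies with $q=n$, and usually $w\sat\num n=\tilde n$. Now
apply Proposition~\ref{prop:sigma} to the second system. If $\theta_0(n)$ is true,
then $p_n\ge1-O(\eps)$. If $\theta_1(n)$ is true, then $p_n=O(\eps)$. The constants
do not depend on $n$, so for small $\eps$ the approximations separate the two sets.
This is a contradiction.
\end{proof}

\subsection{Short Sentences}

The proof of Theorem~\ref{thm:main} uses competence on extremely long sentences.
But part of the argument needs only short ones if the agent already has numerals.
This bears on the primality example of Halpern and Pucella.

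\begin{example}
Add binary numerals to the language, and let $\ell$ be any function from sentences
to $[0,1]$. No worlds are assumed. Suppose that $n=aq$ with $a,q\ge2$, and let
$\Prime_n$ say that $n$ is prime. Define $E$ as in Proposition~\ref{prop:sigma}, using
binary numerals. Consider inequalities (\ref{eq:s1})--(\ref{eq:s3}), with
$\ell(\Prime_n)$ on the left of (\ref{eq:s3}). Each concerns at most seventeen
sentences of length $O(\log n)$, and each is justified by elementary algebra and
boundedly many additions.

If $\ell$ satisfies each inequality to within $\eps$, then $2L\le P+\eps$ and
$P\le L+\eps$. So $P\le3\eps$ and
\[
\ell(\Prime_n)\le49\eps .
\]
An agent who gives even odds that a composite number is prime therefore violates one
of these inequalities by at least $1/98$, however large the number is. She may be
unable to find the violation, since the inequalities mention the factors.
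\end{example}

\subsection{Leaving Sentences Undecided}

The obstacle in Theorem~\ref{thm:comp} comes from asking worlds to decide sentences.
Its proof uses finitely many schemata, so it needs \textit{Ax} only for axioms with a
bounded number of prefixed quantifiers. In the usual schematic calculus, with
generalization as a rule, these axioms have proofs with at most $b$ lines, for some
constant $b$.

Take $m$ equally likely worlds, and let the $i$th contain the sentences that have
proofs with at most $3^ib$ lines. This structure is computable by the decidability
results of Parikh (1973) and Farmer (1991). Every world contains those axioms, and no
world contains a contradiction. Each instance of modus ponens fails in at most one
world, so \textit{MP} holds with $\eps=1/m$. What fails is the half of \textit{Neg}
that concerns undecided sentences. An algorithmic agent can thus have
\emph{knowledge} that is nearly closed under each step. She cannot, for small $\eps$,
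also have a computable distribution on worlds that nearly always take a side.

\section{Conclusion}

Putting probability on impossible worlds seems to promise an agent who trusts each
elementary step but doubts hard theorems. For an agent who is competent with the
axioms of Peano arithmetic on sentences of all lengths, we have shown that the
hardness of a theorem adds nothing to the doubt available to her. With a fixed number
of variables, her worlds differ from possible worlds on a sentence only by an error
proportional to its length. A model of bounded reasoning in this setting must
therefore limit the sentences on which the agent is competent, allow substantial
failures of some elementary steps, or let worlds leave sentences undecided.

We have not determined whether Theorem~\ref{thm:main} holds for pure logic, without
the axioms of arithmetic, or how $c_k$ must grow with $k$. It would also be useful to
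know how much of it survives when competence is required only up to a given length.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\small
\item Adams, E. W. and H. P. Levine (1975). On the uncertainties transmitted from
premises to conclusions in deductive inferences. \emph{Synthese} 30.
\item Anshu, A., N. P. Breuckmann, L. Golowich, Q. T. Nguyen, and U. Vazirani (2026).
Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860.
\item Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof
verification and the hardness of approximation problems. \emph{J. ACM} 45.
\item Bellare, M., D. Coppersmith, J. H{\aa}stad, M. Kiwi, and M. Sudan (1996).
Linearity testing in characteristic two. \emph{IEEE Trans. Information Theory} 42.
\item Bellare, M., O. Goldreich, and M. Sudan (1998). Free bits, PCPs, and
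nonapproximability---towards tight results. \emph{SIAM J. Computing} 27.
\item Bjerring, J. C. (2013). Impossible worlds and logical omniscience: an
impossibility result. \emph{Synthese} 190.
\item Blum, M., M. Luby, and R. Rubinfeld (1993). Self-testing/correcting with
applications to numerical problems. \emph{J. Computer and System Sciences} 47.
\item Cozic, M. (2006). Impossible states at work: logical omniscience and rational
choice. \emph{Contributions to Economic Analysis} 280.
\item Elliott, E. (2019). Impossible worlds and partial belief. \emph{Synthese} 196.
\item Enderton, H. B. (2001). \emph{A Mathematical Introduction to Logic} (2nd ed.).
Academic Press.
\item Farah, I. (1998). Approximate homomorphisms. \emph{Combinatorica} 18.
\item Farmer, W. M. (1991). A unification-theoretic method for investigating the
$k$-provability problem. \emph{Annals of Pure and Applied Logic} 51.
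\item Gaifman, H. (2004). Reasoning with limited resources and assigning
probabilities to arithmetical statements. \emph{Synthese} 140.
\item Gaifman, H. and C. Dimitracopoulos (1982). Fragments of Peano's arithmetic and
the MRDP theorem. In \emph{Logic and Algorithmic}. L'Enseignement Math\'ematique.
\item Garrabrant, S., T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor (2016).
Logical induction. arXiv:1609.03543.
\item Hacking, I. (1967). Slightly more realistic personal probability.
\emph{Philosophy of Science} 34.
\item H\'ajek, P. and P. Pudl\'ak (1993). \emph{Metamathematics of First-Order
Arithmetic}. Springer.
\item Halpern, J. Y. and R. Pucella (2007). Dealing with logical omniscience:
expressiveness and pragmatics. arXiv:cs/0702011.
\item Hrube\v{s}, P. (2007). Theories very close to PA where Kreisel's conjecture is
false. \emph{J. Symbolic Logic} 72.
\item Margulis, G. A. (1973). Explicit constructions of concentrators.
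\emph{Problemy Peredachi Informatsii} 9.
\item Parikh, R. J. (1973). Some results on the length of proofs. \emph{Trans.
American Mathematical Society} 177.
\item Schnitger, G. (1983). On depth-reduction and grates. In \emph{Proc. 24th IEEE
Symposium on Foundations of Computer Science}.
\item von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable
organisms from unreliable components. In \emph{Automata Studies}. Princeton
University Press.
\end{list}

\end{document}
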